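# The Classes of Finite Automata That Neural Nets Simulate Efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural net that keeps track of $m$ states needs at least $\log m$ neurons, and a counting argument of Alon, Dewdney, and Ott shows that some automata need a power of $m$. They asked whether any interesting class of automata escapes this bound. We show that the multiplication automaton of every finite group of order $m$ can be built with $O(\log m)$ neurons. From this we derive a converse to the counting argument: a variety of automata can be built with $(\log m)^{O(1)}$ neurons if and only if, over each fixed alphabet, it has at most $2^{(\log m)^{O(1)}}$ members with $m$ states. The nets take many steps per input. For groups the number of steps is polynomial in $m$, and for solvable groups it is $2^{O((\log\log m)^2)}$.

Categories and Subject Descriptors: F.1.1 [**Computation by Abstract Devices**]: Models of Computation; F.4.3 [**Formal Languages**]: Algebraic language theory

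General Terms: Theory

Additional Key Words and Phrases: Threshold machines, finite groups, varieties of automata, state assignment

## 1. *Introduction*

A net of $K$ neurons, or threshold cells, has $2^K$ firing patterns, but an automaton can seldom make use of them. Alon, Dewdney, and Ott [1] compared the number of automata with the number of nets and found $m$-state automata that need $\Omega((m\log m)^{1/3})$ cells. Horne and Hush [14] and Indyk [15] later showed that $O(\sqrt m)$ cells always suffice for binary input, and that this is optimal under restrictions on the state code or on the weights.

These results concern the hardest automata. The conclusion of [1] asks about the easy ones: are there interesting classes of automata whose nets are very much smaller than the automata themselves? Its authors report that the interesting classes they had tried were too rich. Automata that come with a short description, such as a short regular expression, are known to have small nets [25]. We look instead for conditions on the structure of the automaton.

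By a *machine* we mean the transition structure of an automaton. A net *builds* the machine if, after each input, some of its cells display a code for the current state. The number of steps spent on one input is the *delay*. Exact definitions are in Section 2. The *machine of a monoid* has the elements of the monoid both as states and as input letters, and it multiplies its state by its input.

THEOREM 1.1. *There is a constant $C_1$ such that the machine of every finite group of order $m\ge2$ can be built with*

$$\text{at most } C_1\log m\text{ threshold cells.}\tag{1.1}$$

*The delay is $m^{O(1)}$ in general, and $2^{O((\log\log m)^2)}$ for solvable groups.*

Apart from the constant, this is optimal for every group, since $\log m$ cells are needed just to hold the state. There is no room to spare in the weights either. The number of groups of order $2^n$ is $2^{\Theta(n^3)}$ (Higman [12], Pyber [21]), and the number of nets with $K$ cells is $2^{O(K^3)}$.

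Theorem 1.1 leads to a general answer to the question of [1]. Call a class of machines *efficient* if, for each fixed alphabet, its members with at most $m$ states can be built with $(\log m)^{O(1)}$ cells. Call it *small* if, for each fixed alphabet, it has at most $2^{(\log m)^{O(1)}}$ such members.

By counting, every efficient class is small. The converse fails for arbitrary classes, since a class may contain one hard machine of each size. The classes studied in algebraic automata theory, however, are *varieties* (Eilenberg [10]): they are closed under products, quotients, and the substitution of words for letters. For these, size is the only obstruction. For *reversible* machines, whose letters permute the states, one closure property is enough.

THEOREM 1.2. *Let $\mathcal C$ be a variety of machines, or any class of reversible machines closed under substitution. Then*

$$\mathcal C\text{ is efficient if and only if }\mathcal C\text{ is small.}\tag{1.2}$$

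A *symmetry* of a machine is a permutation of its states that commutes with every letter. The next result measures what symmetry is worth.

THEOREM 1.3. *There is a constant $C_2$ such that every strongly connected two-letter machine with $m\ge2$ states, whose symmetry group has at most $r$ orbits, can be built with*

$$\text{at most } C_2\bigl(\log m+(r\log m)^{1/3}\bigr)\text{ threshold cells.}\tag{1.3}$$

*Whenever $r$ divides $m$, this is optimal apart from the constant.*

Finally, Theorem 1.1 depends both on the group axioms and on large weights.

THEOREM 1.4. (*i*) *A variety of finite monoids that does not consist of groups contains, for every large $m$, a monoid of order at most $m$ whose machine needs $\Omega(\sqrt m)$ cells.*

(*ii*) *With weights in $\{-1,0,1\}$, the machine of every group of order $m$ can be built with $O(\log^{3/2}m)$ cells. For any fixed finite weight alphabet and $m$ a power of two, some group of order $m$ needs $\Omega(\log^{3/2}m)$ cells.*

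The closest earlier work concerns short descriptions of groups. Babai et al. [3] give presentations of length $O(\log^3m)$ for groups without composition factors of type ${}^2G_2$. Nies and Tent [20] describe every group by a first-order sentence of that length. Arvind et al. [2] give descriptions of $O(\log^3m)$ bits that can be decoded in time $2^{O(\log^3m)}$. In the other direction, Das et al. [8] multiply in constant time using $O(m)$ stored words. We need $O(\log^3m)$ stored bits together with only $O(\log m)$ bits of *working memory*, which these results do not provide. Real-valued recurrent nets for group multiplication have been constructed from irreducible representations by Marchetti et al. [17].

Section 2 gives the definitions and the counting bound. Section 3 turns programs into threshold machines. Sections 4 and 5 prove Theorem 1.1, and Section 6 proves the other three theorems. The classification of finite simple groups enters these proofs only through Lemma 5.3.

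## 2. *The Counting Bound*

Logarithms are to base 2. A *machine* has a finite set of states, a start state, and $d$ letters. Each letter $a$ acts by a map $s\mapsto sa$, and every state is reachable from the start. Isomorphisms preserve the start state and the letters.

A *threshold machine* has $K$ cells with values $x_j(t)\in\{0,1\}$. Some are input cells, whose values are set from outside. Each of the others follows the rule

$$x_j(t+1)=1\quad\Longleftrightarrow\quad\sum_i w_{ij}x_i(t)\ge\theta_j,\tag{2.1}$$

with real weights $w_{ij}$ and a real threshold $\theta_j$.

*Definition* 2.1. A machine is *built with $K$ cells and delay $T$*, where $1\le T\le2^K$, if there are a $K$-cell threshold machine, an initial firing pattern, an input pattern for each letter, and a one-to-one code for the states on a set of *display cells*, with the following property. When the patterns of $a_1,\dots,a_t$ are presented for $T$ steps each, the display at time $tT$ is the code of the state reached by $a_1\cdots a_t$.

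The bound on $T$ keeps the delay itself from carrying much information. An output that signals one chosen state costs one more cell and one step of lag. We leave arbitrary outputs out of the definition, because with them even a cycle needs $\Omega(m^{1/3})$ cells [1, eq. (4.10)].

The following is the counting argument of [1], adapted to this definition.

LEMMA 2.1. *The number of nonisomorphic $d$-letter machines that can be built with at most $K$ cells is at most*

$$2^{K^3+(d+5)K}.\tag{2.2}$$

*With a fixed finite weight alphabet, $K^3$ can be replaced by $O(K^2)$.*

PROOF. Add idle cells until there are exactly $K$. There are at most $2^{K^2+1}$ threshold functions of $K$ variables [1, eq. (4.7)]. At most $|W|^K(2^K+1)$ of them have their weights in a given set $W$. The input cells, the display cells, the initial pattern, the delay, and each of the $d$ input patterns can each be chosen in at most $2^K$ ways. These data determine which pairs of words lead to the same state, and therefore determine the machine. □

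Thus $K$ cells offer $K$ bits that can change and about $K^3$ bits that are fixed. Our plan is to show that both kinds can be used as ordinary memory, and then to fit a group of order $2^n$ into $O(n)$ bits of the first kind and $O(n^3)$ bits of the second.

## 3. *Threshold Machines*

A *program* is a fixed deterministic multitape Turing machine that can consult a read-only *table*: it writes an address and receives the bit stored there. Its *workspace* is the number of tape squares it uses, including those for input and output.

The simulation of tapes by cells is classical (see [24]). So is the idea of recovering many bits from one weight over time (see, for example, [16]).

LEMMA 3.1. *Suppose the states and letters of a machine have one-to-one codes of fixed lengths. Suppose a program computes the code of $sa$ from those of $s$ and $a$ in workspace $S$ and time $t$, using a table of $L$ bits. Then the machine can be built with*

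$$K=O(S+L^{1/3})\tag{3.1}$$

*cells and delay at most $tK^{O(1)}$. With weights in $\{-1,0,1\}$, it can be built with $O(S+L^{1/2})$ cells.*

PROOF. Let $k$ be the least power of two with $k^3\ge L$. Arrange the table as a $k\times k$ matrix of $k$-bit integers $w_{ij}$. Give the program two more tapes, with contents $u_1,\dots,u_k$ and $z_0,\dots,z_{k-1}$. Give it also a read-only tape whose $j$th square always shows the truth value of

$$\sum_i w_{ij}u_i-\sum_b2^bz_b\ge0.\tag{3.2}$$

To find $w_{ij}$, the program clears $u$ and $z$ and sets $u_i=1$. Then, for $b=k-1,\dots,0$, it sets $z_b=1$ and resets it if the $j$th test fails. At the end $z$ is the binary expansion of $w_{ij}$. This replaces each table access by $k^{O(1)}$ steps.

We may assume that the program finishes by writing the new state code over the old one, clearing its other work tapes, and returning its heads. It then idles. Let $T_0$ be the least power of two exceeding its running time. A halting computation repeats no configuration, so $\log T_0=O(S+k)$. Attach a counter modulo $T_0$ that restarts the program whenever it wraps around. The code of the letter is read from a tape whose squares are the input cells.

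Encode a configuration by the tape contents, the counter bits, and one bit for each control state and each possible head position. One step is then computed by a threshold circuit of constant depth $D$ with $O(S+k)$ gates, as follows. Each test (3.2) is one gate. A scanned symbol is an OR of ANDs. Given the scanned symbols, the control, each square, and each head bit are updated by circuits of constant size. A counter bit changes when the AND of the lower bits is 1.

Insert copying gates so that every wire joins consecutive layers, and identify the last layer with the configuration part of the first. This gives a threshold machine whose first layer performs one program step every $D$ time units. The display cells are the squares of the state tape in that layer, and $T=DT_0$. Idle cells can be added to ensure $T\le2^K$.

For the last assertion take $k^2\ge L$, let the $w_{ij}$ be single bits, and replace (3.2) by $\sum_iw_{ij}u_i\ge1$. All the other gates are AND, OR, and NOT gates. □

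The next lemma is not needed later. It shows that nothing is lost by working with programs.

LEMMA 3.2. *A fixed program computes one step of any $K$-cell threshold machine in workspace $O(K)$, from a table of $O(K^3)$ bits.*

PROOF. Fix a cell. For $x\in\{0,1\}^K$ let $\hat x=(x,1)$, and let $\sigma_x=1$ if $x$ makes the cell fire and $\sigma_x=-1$ otherwise. The inequalities $\sigma_x\,w\cdot\hat x\ge1$ define a nonempty polyhedron in $\mathbf R^{K+1}$ that contains no line. It therefore has a vertex $w$, determined by $K+1$ equations $w\cdot\hat x=\sigma_x$. Store these equations, in $O(K^2)$ bits. For any pattern $y$, the number $w\cdot\hat y$ is a ratio of two determinants with entries $0,\pm1$. Their signs can be found in workspace $O(\log^2K)$ by Berkowitz's algorithm [5]. □

## 4. *Solvable Groups*

*Definition* 4.1. A group is *$n$-compact* if its elements have distinct codes of a common length $O(n)$, and a program with workspace $O(n)$ and a table of $O(n^3)$ bits recognizes the codes and multiplies them.

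Here one program and one set of constants must serve for all the groups under discussion. Only the table varies. The constructions below turn fixed programs into fixed programs and are nested to bounded depth, so the final constants are absolute.

The time bound in the next theorem is known from Höfling [13] and Newman and Niemeyer [19], who also work along the derived series. Our concern is the workspace. The recursion cannot afford a group element at each level, so all levels operate in place on one register.

THEOREM 4.1. *Every solvable group $G$ of order at most $2^n$, $n\ge2$, is $n$-compact. The program runs in time $2^{O(\log^2n)}$.*

PROOF. Let $G=G_0>G_1>\dots>G_\ell=1$ be the derived series. By Glasby [11], $\ell=O(\log n)$. Write $G_i/G_{i+1}$ as a direct product of cyclic groups of orders $o_{ij}\ge2$, generated by the images of elements $x_{ij}\in G_i$.

The *generators of level $i$* are the elements $x_{ij}^{2^b}$ with $2^b<o_{ij}$. Their number $r_i$ is at most $2\log|G_i:G_{i+1}|$, so $r=\sum_i r_i\le2n$.

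For a vector $a$ with $0\le a_j<o_{ij}$, let $W_i(a)$ be the word in these generators obtained from $\prod_jx_{ij}^{a_j}$ by expanding each exponent in binary. Every element of $G$ has a unique *normal word*

$$W_0(a^{(0)})\,W_1(a^{(1)})\cdots W_{\ell-1}(a^{(\ell-1)}).\tag{4.1}$$

Its code consists of the blocks $a^{(i)}$, and block $i$ has $r_i$ bits. The normal word of an element of $G_i$ uses only generators of level at least $i$.

The table contains the numbers $o_{ij}$, which suffice to recognize codes. It also contains the normal words of the elements $x_{ij}^{o_{ij}}$, and of

$$y^{-1}zy,\qquad yzy^{-1},\qquad zyz^{-1}y^{-1}\tag{4.2}$$

for all generators $y,z$. This takes $O(r^3)$ bits.

The register holds one code. Let $g_i\in G_i$ be the element described by blocks $i,\dots,\ell-1$, so that $g_i=W_i(a^{(i)})g_{i+1}$. We construct two procedures that change only these blocks:

- $\mathrm{MUL}_i(z)$ replaces $g_i$ by $zg_i$, where $z$ is a generator of level at least $i$.
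- $\mathrm{CON}_i(y)$ replaces $g_i$ by $y^{-1}g_iy$, where $y$ is any generator or its inverse.

At level $\ell$ there is nothing to do. Suppose both procedures exist at level $i+1$.

*Absorption.* Let $V=v_1\cdots v_k$ be a word in the generators, and let $c\in G_{i+1}$ be given by its normal word. Call $\mathrm{CON}_{i+1}$ on $v_k^{-1},\dots,v_1^{-1}$. Next call $\mathrm{MUL}_{i+1}$ on the generators in $c$, from right to left. Finally call $\mathrm{CON}_{i+1}$ on $v_1,\dots,v_k$. This replaces $g_{i+1}$ by $g'_{i+1}=V^{-1}cVg_{i+1}$, so that

$$c\,V\,g_{i+1}=V\,g'_{i+1}.\tag{4.3}$$

We say that $c$ has been *absorbed across* $V$.

*The procedure* $\mathrm{MUL}_i(z)$. Let $a$ be block $i$. If $z$ has level greater than $i$, absorb it across $W_i(a)$.

Otherwise $z=x_{ij}^{2^b}$. Obtain $a'$ from $a$ by adding $2^b$ to $a_j$ modulo $o_{ij}$. Write $W_i(a')=y_1\cdots y_kU$, where $y_1,\dots,y_k$ are the generators that come from cyclic factors before the $j$th. Put $c_t=zy_tz^{-1}y_t^{-1}$ for $t\le k$. Put $c_{k+1}=x_{ij}^{o_{ij}}$ if the addition overflowed, and $c_{k+1}=1$ if it did not. All the $c_t$ lie in $G_{i+1}$, and

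$$z\,W_i(a)=c_1y_1\,c_2y_2\cdots c_ky_k\,c_{k+1}U.\tag{4.4}$$

Write $a'$ into block $i$. For $t=k+1,k,\dots,1$, absorb $c_t$ across the suffix $y_t\cdots y_kU$. By (4.3) and (4.4), the register now describes $zg_i$.

*The procedure* $\mathrm{CON}_i(y)$. Save block $i$, say with $W_i(a)=z_1\cdots z_k$. Set the block to zero and call $\mathrm{CON}_{i+1}(y)$. Then, for $t=k,\dots,1$, call $\mathrm{MUL}_i$ on the generators in the stored word for $y^{-1}z_ty\in G_i$, from right to left. The result is $y^{-1}g_iy$.

*Resources.* At any moment at most one call of each procedure is active at each level. A suspended $\mathrm{MUL}_i$ keeps only $O(\log r)$ bits, since its words can be reread from block $i$ and from the table. A suspended $\mathrm{CON}_i$ keeps $r_i+O(\log r)$ bits. All other work uses a common scratch area of $O(r)$ bits. The total workspace is $O(r+\ell\log r)=O(n)$.

A call at level $i$ causes $O(r^4)$ calls at level $i+1$, so the time is $r^{O(\ell)}=2^{O(\log^2n)}$. To compute $gh$, load $h$ into the register and call $\mathrm{MUL}_0$ on the generators in the normal word of $g$, from right to left. □

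## 5. *Arbitrary Groups*

We do not extend the recursion through the nonabelian composition factors. Instead we treat all of $G$, except for one abelian normal subgroup, as a group of automorphisms. The missing information is then recovered from the Sylow subgroups. No presentation of a simple group is needed.

In an $n$-compact group, a program can run through all the elements in workspace $O(n)$. We use such searches freely, for example to find inverses. "Least" refers to the lexicographic order of codes.

A sequence $y_1,\dots,y_k$ *spans* a group if every element has the form $y^\epsilon=y_1^{\epsilon_1}\cdots y_k^{\epsilon_k}$ with $\epsilon\in\{0,1\}^k$.

LEMMA 5.1 (Babai and Szemerédi [4]). *Every finite group $U$ has a spanning sequence of length at most $2\log|U|$.*

PROOF. Take a longest sequence $z_1,\dots,z_k$ whose $2^k$ subproducts are distinct, and let $Z$ be the set of these subproducts. Then $k\le\log|U|$. By maximality $Z\cap Zg\ne\emptyset$ for every $g$, so $U=Z^{-1}Z$. Hence $z_k^{-1},\dots,z_1^{-1},z_1,\dots,z_k$ spans $U$. □

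Let $U$ be a subgroup of an $n$-compact group. After storing a spanning sequence for $U$, we can test membership in $U$ by trying every $\epsilon$. We can therefore find the least element of any coset of $U$. After also storing the images of the sequence, we can evaluate a given homomorphism from $U$ to another $n$-compact group, and find least preimages. Each subgroup or homomorphism treated in this way costs

$$O(n\log|U|)\text{ table bits and }O(n)\text{ workspace.}\tag{5.1}$$

LEMMA 5.2. *Let $X$ be $n$-compact, and let $Q\le\operatorname{Aut}(X)$ have order $2^{O(n)}$. Then $Q$ is $n$-compact, and its action on $X$ can be computed within the same bounds.*

PROOF. Take a spanning sequence $y_1,\dots,y_k$ for $Q$, with $k=O(n)$. Store each $y_i$ as a homomorphism $X\to X$. By (5.1) this takes $O(n^3)$ bits in all.

We can now apply $y^\epsilon$ to an element of $X$, one factor at a time. By running through $X$ we can test whether $y^\epsilon=y^{\epsilon'}$, and whether $y^\epsilon y^{\epsilon'}=y^{\epsilon''}$. Code each element of $Q$ by the least $\epsilon$ that represents it. Recognition and multiplication are then searches over strings of $k$ bits. □

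LEMMA 5.3. *Every nonabelian finite simple group $S$ is $\log|S|$-compact.*

PROOF. By Theorem 4.1 and Lemma 5.2, it suffices to embed $S$ in the automorphism group of an abelian group of order $|S|^{O(1)}$. Finitely many groups affect only the constant. By the classification we may therefore assume that $S$ is alternating or of Lie type.

The alternating group $A_k$ permutes the coordinates of $\mathbf F_2^k$, and $2^k\le k!/2$ for $k\ge5$.

A group of Lie type, twisted or not, is constructed in Carter [7] as a group of linear maps of a Lie algebra over a finite field. Let that field have $q$ elements, and let the untwisted root system have $\nu$ positive roots. The algebra has dimension at most $3\nu$. The group has a unipotent subgroup of order $q^\nu$, $q^{\nu/2}$, or $q^{\nu/3}$ [7, Chapters 9 and 14]. So the algebra has at most $|S|^9$ elements. □

We need two standard facts about extensions (Eckmann [9]; Brown [6, Sections III.9 and IV.3]). Let $A$ be an abelian normal subgroup of $G$, written additively, and let $Q=G/A$ act on $A$ by conjugation.

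First, every section $\sigma:Q\to G$ gives a 2-cocycle $\sigma(x)\sigma(y)\sigma(xy)^{-1}$, whose class in $H^2(Q,A)$ does not depend on $\sigma$. If $\gamma$ is any cocycle in this class, then $G$ is isomorphic to the set $A\times Q$ with the product

$$(a,x)(b,y)=\bigl(a+x\cdot b+\gamma(x,y),\ xy\bigr).\tag{5.2}$$

Second, let $P\le Q$, and let $\bar x$ be a chosen representative of the coset $Px$. For a 2-cocycle $\beta$ of $P$ with values in a $Q$-module, put

$$(\operatorname{cor}\beta)(x,y)=\sum_{t=\bar t}t^{-1}\cdot\beta\Bigl(tx\,(\overline{tx})^{-1},\ \overline{tx}\,y\,(\overline{txy})^{-1}\Bigr).\tag{5.3}$$

This is a 2-cocycle of $Q$. If $\beta$ represents the restriction to $P$ of a class $\alpha$, then $\operatorname{cor}\beta$ represents $|Q:P|\,\alpha$.

THEOREM 5.1. *Every group $G$ of order at most $2^n$ is $n$-compact.*

PROOF. Let $R$ be the largest solvable normal subgroup of $G$, and let $Y$ be the socle of $G/R$. Since $G/R$ has no nontrivial abelian normal subgroup, $Y=S_1\times\dots\times S_k$ with each $S_i$ nonabelian and simple. The centralizer of $Y$ in $G/R$ is normal and meets $Y$ trivially, so it is trivial.

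The group $X=R\times Y$ is $n$-compact. To see this, concatenate the codes and the tables given by Theorem 4.1 and Lemma 5.3, and multiply one factor at a time. The bounds hold because $\sum_i\log|S_i|\le n$, and hence $\sum_i\log^3|S_i|\le n^3$.

Let $G$ act by conjugation on both factors of $X$. An element that acts trivially on $Y$ lies in $R$. So the kernel of the action is the center $A$ of $R$. By Lemma 5.2, $Q=G/A$ is $n$-compact, and its action on $A\le X$ can be computed. In view of (5.2), it remains to compute a cocycle in the class $\alpha\in H^2(Q,A)$ of $G$.

Write $A=\bigoplus_pA_p$, over the primes dividing $|A|$, and correspondingly $\alpha=\sum_p\alpha_p$. For each such $p$ choose a Sylow $p$-subgroup $P_p$ of $Q$. Let $E_p$ be its preimage in $G$, taken modulo $\bigoplus_{p'\ne p}A_{p'}$. Then $E_p$ is an extension with kernel $A_p$ and quotient $P_p$, and its class is the restriction of $\alpha_p$.

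The group $E_p$ is a $p$-group, and its order is the $p$-part of $|G|$. With $n_p=\log|E_p|$ we therefore have

$$\sum_pn_p\le n.\tag{5.4}$$

For each $p$, store the table of $E_p$ from Theorem 4.1. Store the projection $E_p\to P_p\le Q$, and the isomorphism from its kernel onto $A_p\le X$. Store also an integer $k_p<|A_p|$ with $k_p|Q:P_p|\equiv1\pmod{|A_p|}$. By (5.1) and (5.4), the total is $\sum_pO(n_p^3+n\,n_p)=O(n^3)$ bits.

Let $\sigma_p(x)$ be the least preimage in $E_p$ of $x\in P_p$. The cocycle $\beta_p$ of this section can be evaluated in workspace $O(n)$. Use least coset representatives in (5.3), and put

$$\gamma=\sum_pk_p\operatorname{cor}\beta_p.\tag{5.5}$$

The class of $\gamma$ is $\sum_pk_p|Q:P_p|\,\alpha_p=\alpha$.

To evaluate $\gamma(x,y)$, run through the primes $p$ and the elements $t\in Q$. Skip those with $t\ne\bar t$, and add each remaining term $k_p$ times to a running total in $A$. Only a bounded number of elements and counters are held at once, each of $O(n)$ bits. Thus (5.2) is computed in workspace $O(n)$. □

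PROOF OF THEOREM 1.1. Combine Theorem 5.1 with Lemma 3.1, where now $S=O(\log m)$ and $L=O(\log^3m)$. A halting program with this workspace runs in time $m^{O(1)}$. For solvable groups use the time bound of Theorem 4.1. □

## 6. *Classes of Machines*

We first make the closure operations precise.

- A *substitution* chooses any state as the new start and any finite list of words as the new letters. The empty word is allowed.
- The *product* of two machines with the same letters runs them side by side.
- A *quotient* identifies states according to a *congruence*, that is, an equivalence relation preserved by every letter.

In the first two operations only the reachable states are kept. A *variety* is a class closed under all three. Distinct congruences of a machine give nonisomorphic quotients, because they identify different pairs of words.

A variety of finite monoids is a class closed under submonoids, homomorphic images, and finite direct products. The machines whose transition monoids lie in such a class form a variety of machines.

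For a class $\mathcal C$, let $L_d(m)$ be the number of its nonisomorphic members with $d$ letters and at most $m$ states. Suppose $\mathcal C$ is closed under substitution, and let $M$ be such a member, with transition monoid $N$. Any element of $N$ can be added to $M$ as a new letter. An isomorphism between two of the resulting machines fixes every state, since the old letters reach all states. Hence

$$|N|\le L_{d+1}(m).\tag{6.1}$$

PROOF OF THEOREM 1.2 FOR REVERSIBLE MACHINES. By Lemma 2.1, every efficient class is small. For the converse, note that $N$ is a group and that the states of $M$ are the right cosets of the stabilizer of the start state. Code each coset by its least element, and store the $d$ elements by which the letters act. By Theorem 5.1, (5.1), and Lemma 3.1, for fixed $d$ the machine can be built with

$$O(1+\log|N|)=O\bigl(1+\log L_{d+1}(m)\bigr)\text{ cells.}\qquad\square\tag{6.2}$$

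For an example, Maróti [18] showed that a primitive group of degree $m$ has order at most $m^{1+\log m}$, except for four Mathieu groups and for groups between $A_k^{\,r}$ and $S_k\wr S_r$ acting on $r$-tuples of subsets. By (6.2), every other primitive reversible machine over a fixed alphabet needs only $O(\log^2m)$ cells.

For varieties we must pass from groups to monoids. The *component* of $x\in N$ is $R_x=\{y:yN=xN\}$. These are the strong components under right multiplication, or Green's $\mathcal R$-classes. If $x$ and $y$ share a component, so do $zx$ and $zy$. The description of components in the next proof follows standard semigroup theory (see [22]), and we include the details.

LEMMA 6.1. *Let $N$ be a monoid with $d$ generators, at most $2^n$ elements, and $\rho$ components, none of which contains two idempotents. Then its elements can be coded so that a fixed program recognizes the codes and multiplies them, with workspace and table size polynomial in $d$, $n$, and $\rho$.*

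PROOF. We first code a single component $R_s$, together with its *internal moves*: the right multiplications by generators that stay inside it.

Let $F=\{u:su=s\}$. Choose $e\in F$ such that $eF$ is a minimal right ideal of the monoid $F$. After replacing $e$ by a power, we may assume $e^2=e$. We claim that

$$\text{for }u\in eN:\qquad su\in R_s\iff u\in R_e.\tag{6.3}$$

If $u\in R_e$, then $su\in R_{se}=R_s$. Conversely, suppose $suv=s$. Then $uv=euv\in eF$, and minimality gives $e\in uvF$. So $u\in R_e$. Since $sv=s(ev)$ for all $v$, it follows that $u\mapsto su$ maps $R_e$ onto $R_s$.

Let $H$ be the group of units of the monoid $eNe$. It acts on $R_e$ by left multiplication. For $u\in R_e$ choose $u'$ with $uu'=e$ and $u'e=u'$. Then $uu'u=u$, and $u'u$ is an idempotent in $R_{u'}$.

The action of $H$ is free, since $hu=u$ implies $h=huu'=e$. If $u'u=v'v$, then $v=(vu')u$. Here $vu'\in H$, because it has the right inverse $uv'$ in the finite monoid $eNe$. So $H$ has no more orbits on $R_e$ than $N$ has idempotents, that is, at most $\rho$.

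Let $B=H\cap F$, a subgroup of $H$. We claim next that

$$\text{for }u,v\in R_e:\qquad su=sv\iff u\in Bv.\tag{6.4}$$

The implication from right to left is clear. Suppose $su=sv$, and put $b=uv'\in eNe$. Then $sb=s$, so $b\in R_e$ by (6.3). Thus $b$ has a right inverse in $eNe$, and $b\in B$. We may now take $u'=v'b^{-1}$. Then $u'$ and $v'$ share a component, so the idempotents $u'u$ and $v'v$ are equal by hypothesis. Hence $u=uu'u=uv'v=bv$.

Choose representatives $u_i$ for the orbits of $H$ on $R_e$. By (6.4), the elements $shu_i$ of $R_s$ correspond one-to-one to the pairs $(Bh,i)$. For each $i$ and each generator $a$, store whether $u_ia\in R_e$. If it is, store $h_{i,a}\in H$ and $j$ such that $u_ia=h_{i,a}u_j$. By (6.3), the internal moves of $R_s$ are exactly the moves

$$(Bh,i)\longmapsto(Bh\,h_{i,a},\,j).\tag{6.5}$$

By Theorem 5.1 and (5.1), they can be computed within the stated bounds.

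Do this for one representative $s$ of each component, and prefix every code with the number of its component. Store the codes of $1$, of each $s$, and of $as$ for each generator $a$. We finish with Savitch's theorem [23]: reachability in a graph on $b$-bit strings can be decided with $O(b^2)$ bits beyond the workspace of the edge test.

Let $x\in R_s$. A word leading from $s$ to $x$ stays inside $R_s$. The same word leads from $as$ to $ax$ inside $R_{as}$. Therefore $ax$ is the unique $y$ such that $(x,y)$ is reachable from $(s,as)$ by simultaneous internal moves. This computes left multiplication by generators.

Finally, $xy$ is the unique $z$ such that $(x,z)$ is reachable from $(1,y)$ by simultaneous left multiplications by generators. □

PROOF OF THEOREM 1.2 FOR VARIETIES. Again Lemma 2.1 gives one direction. Let $\mathcal C$ be a small variety, and fix $d$. Let $M\in\mathcal C$ have $d$ letters, $m$ states, and transition monoid $N$. By (6.1), $\log|N|=(\log m)^{O(1)}$.

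Let $\hat M$ be the machine with state set $N$ and start state $1$, on which the letters of $M$ act by right multiplication. It is the product of the copies of $M$ started at all its states. So $\hat M\in\mathcal C$.

*Step 1: idempotents.* The *flip-flop* has states $0,1$ and letters $0,1$, and the letter $b$ sends both states to $b$. Suppose it belongs to $\mathcal C$. Form its product with $M$ over the $2d$ letters $(a,b)$. For every state $s$ of $M$ other than the start, both $(s,0)$ and $(s,1)$ are reachable, and they have the same successors. Each of these pairs can be merged independently of the others. Thus

$$2^{m-1}\le L_{2d}(2m).\tag{6.6}$$

Since $\mathcal C$ is small, $m$ is bounded, and there is nothing to prove.

We may therefore assume that the flip-flop is not in $\mathcal C$. Two distinct idempotents $e,f$ in one component of $N$ would satisfy $ef=f$ and $fe=e$. Taken both as states and as letters of $\hat M$, they would form a flip-flop. So no component contains two idempotents.

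*Step 2: the number of components.* Reachability partially orders the $\rho$ components. Hence there are elements $x_1,\dots,x_k$, with $k\ge\sqrt\rho$, whose components form an antichain or, in this order, a chain.

Consider the machine on $N\times N$ with $2d$ letters, each of which acts on one coordinate. It is a product of two machines obtained from $\hat M$ by substitution, so it lies in $\mathcal C$. It has $k$ states none of which can be reached from another. For an antichain take the states $(x_i,1)$, and for a chain take $(x_i,x_{k+1-i})$.

Choose any two or more of these $k$ states, and merge everything reachable from them into a single state. Different choices give different congruences, so

$$2^k-k-1\le L_{2d}(|N|^2).\tag{6.7}$$

Therefore $\rho=(\log m)^{O(1)}$. By Lemma 6.1 we can multiply in $N$ with workspace and table size $(\log m)^{O(1)}$.

*Step 3: the states of $M$.* The machine $M$ is the quotient of $\hat M$ by a congruence $\theta$. Take a minimal set of pairs $(y_j,z_j)$, $1\le j\le t$, that generates $\theta$. By minimality, different subsets of these pairs generate different congruences. Hence $2^t\le L_d(|N|)$, and $t=(\log m)^{O(1)}$.

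Store these pairs. The classes of $\theta$ are the connected components of the graph on $N$ with edges $\{y_ju,z_ju\}$, where $u\in N$ and $1\le j\le t$. By Savitch's theorem we can find the least element of a class in workspace $(\log m)^{O(1)}$. Use that element as the code of the corresponding state of $M$. A transition is then one multiplication followed by one such search. Lemma 3.1 completes the proof. □

PROOF OF THEOREM 1.3. Let $\Gamma$ be the symmetry group. A symmetry that fixes one state fixes every state reachable from it. So $\Gamma$ acts freely, and $|\Gamma|\le m$. Choose orbit representatives $s_i$, and code the state $g(s_i)$ by the pair $(g,i)$.

For each $i$ and each letter $a$, store $g_{i,a}\in\Gamma$ and $j$ with $s_ia=g_{i,a}(s_j)$. The transition is $(g,i)\mapsto(gg_{i,a},j)$. By Theorem 5.1 it needs workspace $O(\log m)$ and a table of $O(\log^3m+r\log m)$ bits. Lemma 3.1 gives (1.3).

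For the lower bound, let $r$ divide $m$. Take the states to be the integers modulo $m$, with start $0$. Let the first letter add 1. Let the second letter be any map $f$ with $f(s+r)=f(s)+r$. This gives $m^r$ nonisomorphic strongly connected machines, and translation by $r$ is a symmetry of each. If all of them can be built with $K$ cells, then $K^3+7K\ge r\log m$ by Lemma 2.1. Also $K\ge\log m$. □

PROOF OF THEOREM 1.4. (*i*) A finite monoid that is not a group has an idempotent $e\ne1$. The variety therefore contains $\{1,e\}$, its direct powers, and their submonoids. In other words, it contains every family of subsets of a finite set that includes the whole set and is closed under intersection.

Let $q$ be prime. Take the $q^2$ points and the $q^2$ nonvertical lines of the affine plane over $\mathbf F_q$, and let $E$ be any subset of their $q^3$ incidences. The ground set consists of all these points and lines. The family consists of the ground set, the empty set, the set $\{p\}$ for each point $p$, and the set

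$$\{\lambda\}\cup\{p:(p,\lambda)\in E\}$$

for each line $\lambda$. Two lines share at most one point, so this family is closed under intersection. It has $2q^2+2$ members.

In its machine, the words $p\lambda$ and $p$ lead to the same state exactly when $(p,\lambda)\in E$. So there are $2^{q^3}$ nonisomorphic machines, and Lemma 2.1 gives

$$q^3\le K^3+(2q^2+7)K.\tag{6.8}$$

Thus one of them needs $\Omega(q)$ cells. By Bertrand's postulate we can take $q=\Omega(\sqrt m)$ with $2q^2+2\le m$.

(*ii*) The upper bound follows from Theorem 5.1 and the last assertion of Lemma 3.1. For the lower bound let $m=2^n$. There are at least $2^{2n^2(n-6)/27}$ groups of order $m$ [12]. Each has $n$ generators, and its machine restricted to these $n$ letters determines the group up to isomorphism. Lemma 2.1 gives $O(K^2)+(n+5)K\ge2n^2(n-6)/27$. Hence $K=\Omega(n^{3/2})$. □

## 7. *Conclusion*

The counting argument of Alon, Dewdney, and Ott is a complete test for efficiency in every variety of automata, and in every class of reversible automata closed under substitution. For finite groups, the ideal of logarithmically many neurons is attained without exception.

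Our results concern the number of cells, and the nets do not run in real time. We do not know whether the delay for solvable groups in Theorem 1.1 can be achieved for all groups with $O(\log m)$ cells. Nor do we know whether the number of cells and the delay can both be $(\log m)^{O(1)}$, even when $m$ is a power of two.

A second question concerns classes that are not small. For reversible classes, (2.2) and (6.2) bound the number of cells from both sides in terms of the number of machines, whatever its rate of growth. It would be interesting to have equally close bounds for every variety.

## REFERENCES

1. ALON, N., DEWDNEY, A. K., AND OTT, T. J. Efficient simulation of finite automata by neural nets. *J. ACM 38* (1991), 495–514.
2. ARVIND, V., MA, X., CAMERON, P. J., AND MASLOVA, N. V. Aspects of the commuting graph. arXiv:2305.07301.
3. BABAI, L., GOODMAN, A. J., KANTOR, W. M., LUKS, E. M., AND PÁLFY, P. P. Short presentations for finite groups. *J. Algebra 194* (1997), 79–112.
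4. BABAI, L., AND SZEMERÉDI, E. On the complexity of matrix group problems I. In *Proceedings of the 25th IEEE Symposium on Foundations of Computer Science*, 1984, pp. 229–240.
5. BERKOWITZ, S. J. On computing the determinant in small parallel time using a small number of processors. *Inf. Process. Lett. 18* (1984), 147–150.
6. BROWN, K. S. *Cohomology of Groups*. Springer, New York, 1982.
7. CARTER, R. W. *Simple Groups of Lie Type*. Wiley, London, 1972.
8. DAS, B., KUMAR, A., SHARMA, S., AND THAKKAR, D. Linear space data structures for finite groups with constant query-time. arXiv:2303.01957.
9. ECKMANN, B. Cohomology of groups and transfer. *Ann. Math. 58* (1953), 481–493.
10. EILENBERG, S. *Automata, Languages, and Machines*, vol. B. Academic Press, New York, 1976.
11. GLASBY, S. P. The composition and derived lengths of a soluble group. *J. Algebra 120* (1989), 406–413.
12. HIGMAN, G. Enumerating $p$-groups. I: Inequalities. *Proc. London Math. Soc. (3) 10* (1960), 24–30.
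13. HÖFLING, B. Efficient multiplication algorithms for finite polycyclic groups. Preprint, 2004.
14. HORNE, B. G., AND HUSH, D. R. Bounds on the complexity of recurrent neural network implementations of finite state machines. In *Advances in Neural Information Processing Systems 6*, 1993, pp. 359–366.
15. INDYK, P. Optimal simulation of automata by neural nets. In *Proceedings of STACS 95*. Lecture Notes in Computer Science, vol. 900. Springer, 1995, pp. 337–348.
16. KOIRAN, P., AND SONTAG, E. D. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Appl. Math. 86* (1998), 63–79.
17. MARCHETTI, G. L., KUNIN, D., MYERS, A., ACOSTA, F., AND MIOLANE, N. Sequential group composition: A window into the mechanics of deep learning. arXiv:2602.03655.
18. MARÓTI, A. On the orders of primitive groups. *J. Algebra 258* (2002), 631–640.
19. NEWMAN, M. F., AND NIEMEYER, A. C. On complexity of multiplication in finite soluble groups. *J. Algebra 421* (2015), 425–430.
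20. NIES, A., AND TENT, K. Describing finite groups by short first-order sentences. *Israel J. Math. 221* (2017), 85–115.
21. PYBER, L. Enumerating finite groups of given order. *Ann. Math. 137* (1993), 203–220.
22. RHODES, J., AND STEINBERG, B. *The q-theory of Finite Semigroups*. Springer, New York, 2009.
23. SAVITCH, W. J. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci. 4* (1970), 177–192.
24. ŠÍMA, J., AND ORPONEN, P. General-purpose computation with neural networks: A survey of complexity theoretic results. *Neural Computation 15* (2003), 2727–2778.
25. ŠÍMA, J., AND WIEDERMANN, J. Theory of neuromata. *J. ACM 45* (1998), 155–178.
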